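\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remarks}{Remarks}
\newtheorem{discussion}{Discussion}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{Learning Fair User Association under SINR Interference with Unknown Independent Fading: Power Back-Off versus Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based user association usually assumes that the success probability of a link does not depend on who else transmits. We drop this assumption and study fair user association, scheduling, and rate adaptation when success depends on the signal-to-interference-plus-noise ratio (SINR) and only acknowledgments are observed. The channel gains are independent across links and i.i.d.\ over slots. Their laws and the nondecreasing decoding curves are unknown and nonparametric. We require that interference-free success probabilities be Lipschitz in the transmit power and that the fairness targets have a known positive slack. We show that one-link and two-link measurements at reduced power determine the success probabilities under all schedules, with an error linear in the number of active links. This yields an algorithm with zero fairness violation in expectation. Over $K$ frames of $T$ slots, its regret against the best fair full-power policy is $\wt O((KT)^{3/4}+T)$, with a factor polynomial in the network size. The exponent $3/4$ is optimal among such polynomial bounds, even with arbitrary power control. Rate adaptation cannot replace the power reduction. With $L$ access points and any table of threshold-decoded rates, however fine, whose rates have a bounded ratio and whose lowest threshold is at least $1/L$, every full-power algorithm has worst-case regret $\Omega(KT/L^4)$ up to a horizon exponential in $L$. The guarantees are statistical, and we do not claim that the final optimization over schedules is efficient.
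\end{abstract}

\begin{IEEEkeywords}
User Association, Rate Adaptation, SINR Interference, Fairness, Minimax Regret.
\end{IEEEkeywords}

\section{Introduction}
A dense wireless network makes decisions at two speeds. Once per frame, a controller chooses which users are served and by which access points (APs). Once per slot, each active link chooses a transmission rate. The channel statistics needed for these decisions must be learned from acknowledgments (ACKs), and every user must meanwhile receive its share of the airtime. Wu, Zeng, and Li \cite{wu2026} formulated this problem and proposed the OUTTA algorithm, which combines virtual queues with Upper Confidence Bound (UCB) estimates. It has $O(\sqrt{K\log K})$ regret over $K$ frames, and its cumulative fairness violation eventually vanishes.

Their model assigns one success probability to each link and rate, and treats inter-AP interference as part of this number. In a network with shared spectrum, however, the interference is set by the schedule. Consider two users and two APs, where either user can be decoded alone but neither can be decoded when both transmit. A rule that adds up positive link weights activates both users and delivers nothing, whereas time sharing delivers a packet in every slot. Removing conflicting pairs in advance does not settle the matter, because many individually harmless interferers can together break a link.

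There are two standard remedies. One treats each schedule as a separate arm. Its regret bound grows with the square root of the number of schedules, which is exponential in the number of APs. The other assumes Rayleigh fading, under which the success probability is a product over the interferers \cite{kandukuri}. This product form fails for line-of-sight links such as the millimeter-wave links measured in \cite{wu2026}. We therefore ask: \emph{can a fair and nearly optimal scheduling policy be learned from ACKs, with regret polynomial in the network size, when the fading laws and the decoder are unknown?}

In this paper, we show that the answer depends on what can be varied on the short time scale. Varying the rate is not enough, but lowering the power is. When a user and one interferer lower their powers by the same factor, the effect is that of adding a known constant amount of interference. A sweep over this factor shows how the interferer affects the link against every possible background. Such sweeps need not determine the law of the interferer to any useful accuracy. Nevertheless, every law that fits them gives nearly the same predictions in every schedule.

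Our contributions are as follows. They concern gains that are independent across links and i.i.d.\ over slots, nondecreasing decoding curves, interference-free success probabilities that are Lipschitz in the power, and fairness targets with a known positive slack.
\begin{itemize}
\item We prove that polynomially many ACKs, collected with at most two users active at reduced power, predict the success probability of every link at every rate under every schedule (cf.\ Proposition~\ref{prop:est}).

\item We obtain an algorithm with zero fairness violation in expectation and regret $\wt O((KT)^{3/4}+T)$ against the best fair full-power policy. The hidden factor is polynomial in the numbers of APs, users, and rates and in the inverse slack, and is logarithmic in the Lipschitz constant (cf.\ Propositions~\ref{prop:fair} and~\ref{prop:regret}).

\item We show that no bound polynomial in these parameters can have an exponent below $3/4$, even if every user may choose any power in every slot (cf.\ Proposition~\ref{prop:lb}).

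\item We show that at full power no such bound can have an exponent below $1$. This holds for every fixed table of threshold-decoded rates, and the lower bound does not weaken as intermediate rates are added (cf.\ Proposition~\ref{prop:fixed}).
\end{itemize}
To our knowledge, this is the first regret bound against the exact fair optimum under SINR interference that is polynomial in the network size and assumes no parametric fading model.

\emph{Note on Notation}: Logarithms are natural unless a base is shown. The norm $\|f\|_\infty$ is the supremum of $|f|$ over its domain, and $\ii=\sqrt{-1}$. Constants hidden by $O(\cdot)$ in the propositions and proofs are absolute, and $\wt O(\cdot)$ also hides logarithms.

\section{Related Work}
We review the two lines of work that meet in our problem and then credit the techniques that we use.

\subsection{Rate Adaptation and Fair Bandit Scheduling}
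Rate adaptation was cast as a multi-armed bandit problem in \cite{combes}. Recent work treats beam and rate selection for several users \cite{ozyildirim} and SINR estimation from ACKs and coarse channel reports \cite{maggi}. Fairness constraints were combined with bandit learning through virtual queues in \cite{li2019,liu2021}. Later work lowered the complexity of this approach \cite{wu2025}, studied age as a scheduling weight \cite{steiger}, and separated the two time scales \cite{wu2026}. In combinatorial bandit scheduling, interference determines which schedules are feasible, but it does not change the reward law of an active link. Bandits in which the reward of a unit depends on the actions of its neighbors were studied in \cite{agarwal}. There the regret is exponential in the size of a neighborhood, which in our problem can be the whole network.

\subsection{Scheduling and Measurement under SINR Interference}
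Distributed no-regret dynamics give approximation guarantees for the capacity of geometric SINR networks \cite{dinitz,asgeirsson}, also under Rayleigh fading \cite{dams}. They do not guarantee convergence to the optimal schedule. Predicting the effect of many interferers from few measurements is a long-standing concern of experimental work. Existing approaches use pairwise tests \cite{padhye}, signal strength readings together with a model of the channel \cite{reis,qiu}, or the approximation that interferers act independently \cite{niculescu}. Proposition~\ref{prop:est} identifies a pairwise experiment that is provably sufficient without such a model.

\subsection{Techniques}
Our stability argument replaces one summand at a time, as in Lindeberg's method \cite{lindeberg}. Learning a monotone curve by bisection is standard; see \cite{meister,okoroafor} for the related problem of threshold queries. Hiding a small bump in a monotone curve comes from pricing \cite{kleinberg}. The exponent $3/4$ arises when such a bump can be found only through costly actions, as in bilateral trade \cite{cesa}. Hiding a discrete law behind a smooth one with the same low-order moments is familiar from \cite{diakonikolas}, and we implement it with B-splines \cite{schoenberg}. Our contributions are the reduction of SINR interference to two-link back-off curves and the two families of networks that establish the limits of learning.

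\section{System Model}
\label{sec:model}
We keep the timing of \cite{wu2026}. There are $N$ users, $L$ APs, rates $0<r_1<\dots<r_M$, and $K$ frames of $T$ slots. A schedule is a binary array $\mb S=(S_{l,n})$, where $S_{l,n}=1$ means that user $n$ transmits to AP $l$. Each user is associated with at most one AP. The set $\mc S$ of feasible schedules is known and is closed under switching links off. Let $S_{\max}$ be the largest number of active links in a feasible schedule. The schedule $\mb S(kT)$ is fixed throughout frame $k$.

In each slot, every active user $n$ selects a rate and a power $p_n\in[0,1]$. Let $G_{l,n}\geq0$ be the gain from user $n$ to AP $l$ in that slot, normalized by the noise power. As in \cite{wu2026}, users of the same AP do not interfere with each other. Let $\mc I_l(\mb S)$ be the set of users that $\mb S$ associates with APs other than $l$. An active link $(l,n)$ has
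\begin{align}
\label{eqn:sinr}
\mathrm{SINR}_{l,n}=\frac{p_nG_{l,n}}{1+\sum_{j\in\mc I_l(\mb S)}p_jG_{l,j}}.
\end{align}
Given the gains, transmissions succeed independently, with probability $\psi_m(\mathrm{SINR}_{l,n})$ at rate $r_m$. A success delivers $r_m$. The controller observes only which transmissions succeed. User $n$ must be scheduled in a fraction $\lambda_n$ of the frames. We make the following assumptions.
\begin{itemize}
\item[(A1)] The gains are independent across pairs $(l,n)$ and i.i.d.\ over slots. Their laws are unknown.
\item[(A2)] The curves $\psi_m:[0,\infty)\to[0,1]$ are unknown and nondecreasing.
\item[(A3)] Each \emph{solo curve} $f_{l,n,m}(p)\triangleq\bE[\psi_m(pG_{l,n})]$ is $\Lambda$-Lipschitz on $[0,1]$, for a known $\Lambda\geq1$.
\item[(A4)] For a known $\delta\in(0,1]$, some distribution $q^\delta$ on $\mc S$ schedules each user $n$ with probability at least $\lambda_n+\delta$.
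\end{itemize}
If the decoding curves are Lipschitz, then (A3) holds with some $\Lambda$ for all gain laws with finite mean. Under \emph{threshold decoding}, $\psi_m(x)=1$ for $x\geq\gamma_m$ and $\psi_m(x)=0$ otherwise, where $0<\gamma_1<\dots<\gamma_M$. In this case a gain with density $\phi$ has a solo curve with Lipschitz constant at most
\begin{align}
\label{eqn:lip}
\sup_{x>0}x^2\phi(x)/\gamma_m.
\end{align}
This is finite for Rayleigh, Rician, Nakagami, and log-normal fading. The distribution $q^\delta$ in (A4) does not depend on the channels, so it can be found in advance.

Let $\mu_{l,n,m}(\mb S)$ be the success probability of link $(l,n)$ at rate $r_m$ when all users in $\mb S$ transmit at full power, and put
\begin{align*}
R(\mb S)\triangleq\sum_{l,n}S_{l,n}\max_m r_m\mu_{l,n,m}(\mb S).
\end{align*}
The best fair full-power policy earns per slot the value $R^*$ of
\begin{align}
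\max_{q}&\quad\sum_{\mb S\in\mc S}q(\mb S)R(\mb S)\label{eqn:obj}\\
\text{s.t.}&\quad\sum_{\mb S\in\mc S}q(\mb S)\sum_lS_{l,n}\geq\lambda_n,\quad\forall n,\label{eqn:con}
\end{align}
where $q$ ranges over the distributions on $\mc S$. This is the benchmark of \cite{wu2026} with schedule-dependent success probabilities, except that we do not tighten \eqref{eqn:con} by $\delta$. Let $\mathrm{ALG}(KT)$ be the expected total throughput of an algorithm. Its cumulative regret is
\begin{align*}
\Reg(KT)\triangleq KTR^*-\mathrm{ALG}(KT).
\end{align*}
As in \cite{wu2026}, its cumulative fairness violation after $k$ frames is measured in expectation:
\begin{align*}
\mathrm{Vio}(kT)\triangleq T\sum_n\bigg(\bE\bigg[\sum_{k'=0}^{k-1}\Big(\lambda_n-\sum_lS_{l,n}(k'T)\Big)\bigg]\bigg)^+.
\end{align*}

\section{Algorithm Design and Performance Analysis}
\label{sec:alg}
In this section, we develop an algorithm that learns the interference from one-link and two-link experiments. Fix a link $(l,n)$ and a rate $r_m$, and write $f=f_{l,n,m}$. For $p\in[0,1]$ and $y\geq0$, define
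\begin{align*}
p\oplus y\triangleq\frac{p}{1+py}.
\end{align*}
If all active users transmit at power $p$ and the interfering gains sum to $y$, then by \eqref{eqn:sinr} the link succeeds with probability $f(p\oplus y)$. Thus interference acts as a loss of power, and such losses compose:
\begin{align}
\label{eqn:semigroup}
(p\oplus y)\oplus y'=p\oplus(y+y').
\end{align}
For each user $j$ that interferes with $(l,n)$ in some feasible schedule, define the \emph{pair curve}
\begin{align*}
f^j(p)\triangleq\bE[f(p\oplus G_{l,j})].
\end{align*}
Since $\mc S$ is closed under switching links off, we can sample $f^j(p)$ by activating only users $n$ and $j$, both at power $p$. We sample $f(p)$ by activating user $n$ alone. Counting only links that occur in some feasible schedule, there are at most $LN^2$ such \emph{experiments}, and each has $M$ curves. An experiment keeps its schedule fixed and changes only the power and the rate, so it requires no handover within a frame.

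Algorithm~\ref{alg:pbo} traces these curves, fits a surrogate law to each interferer, and predicts every schedule by adding independent surrogates. It takes an accuracy $\eta\in(0,1/2]$ and a failure probability $\alpha\in(0,1]$, and uses
\begin{align*}
H&\triangleq\lceil\log_2(\Lambda/\eta)\rceil,\qquad J\triangleq2+\lceil H/\eta\rceil,\\
B&\triangleq\big\lceil\log(2LN^2MJ/\alpha)/(2\eta^2)\big\rceil.
\end{align*}
To \emph{measure} a curve $g$ at $p$ is to compute the success fraction $\wh g(p)$ in $B$ new slots of its experiment.

\begin{algorithm}[t]
\caption{\underline{P}airwise \underline{B}ack-\underline{O}ff (PBO) Algorithm}
\label{alg:pbo}
\textbf{Probing.} Group the frames into blocks of $\lceil1/\delta\rceil$. In every frame but the last of a block, draw the schedule from $q^\delta$ and use any rates. Assign $\lceil MJB/T\rceil$ of the last frames to each experiment, and trace each of its curves $g$ as follows. Measure $g$ at $0$ and $1$. While fewer than $J$ points have been measured and there are adjacent measured points $p<p'$ with
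\begin{align*}
p'-p>2^{-H}\quad\text{and}\quad\wh g(p')-\wh g(p)>3\eta,
\end{align*}
measure $g$ at $(p+p')/2$.

\smallskip
\textbf{Fitting.} For each $(l,n,m)$, let $\wt f(p)$ be the value of $\wh f$ at the largest measured point that is at most $p$. For each interferer $j$, choose a law for a random variable $\wh Y_j\geq0$ such that
\begin{align}
\label{eqn:fit}
\big|\bE[\wt f(p\oplus\wh Y_j)]-\wh f^j(p)\big|\leq7\eta
\end{align}
at every measured point $p$ of $f^j$. If there is no such law, set $\wh Y_j=0$. With the $\wh Y_j$ independent, put
\begin{align*}
\wh\mu_{l,n,m}(\mb S)\triangleq\bE\Big[\wt f\Big(1\oplus\sum_{j\in\mc I_l(\mb S)}\wh Y_j\Big)\Big].
\end{align*}

\textbf{Scheduling.} Let $\wh q$ solve \eqref{eqn:obj}--\eqref{eqn:con} with $\wh\mu$ in place of $\mu$. In each remaining frame, draw $\mb S$ from $\wh q$. Each active link uses full power and a rate that maximizes $r_m\wh\mu_{l,n,m}(\mb S)$.
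\end{algorithm}

The expectations in the fitting step are over the surrogates only. Since $\wt f$ is a step function, \eqref{eqn:fit} is a linear feasibility problem with $O(J^2)$ variables and $O(J)$ constraints. We first show that the predictions are accurate for all schedules at once, including those that were never tried.

\begin{proposition}[Uniform Estimation]
\label{prop:est}
Assume (A1)--(A3). With probability at least $1-\alpha$, the estimates computed from the completed experiments satisfy
\begin{align*}
|\wh\mu_{l,n,m}(\mb S)-\mu_{l,n,m}(\mb S)|\leq19S_{\max}\eta
\end{align*}
for every $\mb S\in\mc S$, every link $(l,n)$ active in $\mb S$, and every $m$.
\end{proposition}
\begin{IEEEproof}
By \eqref{eqn:semigroup}, independent interferers act on the solo curve through commuting contractions of the supremum norm. We replace them by their surrogates one at a time. Commutativity lets us apply each replacement directly to the solo curve, where its effect has been measured. The details are in Appendix~\ref{app:est}.
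\end{IEEEproof}

\begin{remarks}
The surrogate $\wh Y_j$ may be far from $G_{l,j}$ in law. For example, if the direct link has Rayleigh fading and threshold decoding, then a pair curve reveals only one value of the Laplace transform of $G_{l,j}$. The proof never inverts the map from laws to pair curves, so it needs no identifiability condition. It also needs no regularity of the interfering gains.
\end{remarks}

We next turn to fairness and regret.

\begin{proposition}[Cumulative Fairness Violation]
\label{prop:fair}
Assume (A4). Under the PBO algorithm, $\mathrm{Vio}(kT)=0$ for every $k\leq K$.
\end{proposition}
\begin{IEEEproof}
Let $k_0=\lceil1/\delta\rceil$. In a full block, user $n$ is scheduled in at least $(k_0-1)(\lambda_n+\delta)$ frames in expectation. This is at least $k_0\lambda_n$, because $k_0\delta\geq1\geq\lambda_n+\delta$. Every frame of an unfinished block is drawn from $q^\delta$, and every frame after probing is drawn from $\wh q$. Both distributions satisfy \eqref{eqn:con}.
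\end{IEEEproof}

\begin{proposition}[Cumulative Regret]
\label{prop:regret}
Assume (A1)--(A4), and let $\ell\triangleq\log(3\Lambda LNMKT)$. With $\alpha=1/(KT)$ and
\begin{align*}
\eta=\min\bigg\{\frac12,\Big(\frac{LN^2M\ell^2}{\delta S_{\max}KT}\Big)^{1/4}\bigg\},
\end{align*}
the PBO algorithm satisfies
\begin{align*}
\Reg(KT)=O\bigg(&r_MS_{\max}^{7/4}\Big(\frac{LN^2M}{\delta}\Big)^{1/4}(KT)^{3/4}\sqrt\ell\\
&+\frac{r_MS_{\max}LN^2T}{\delta}\bigg).
\end{align*}
\end{proposition}
\begin{IEEEproof}
We charge the largest possible loss to each slot of the probing phase and apply Proposition~\ref{prop:est} to the remaining slots. The details are in Appendix~\ref{app:regret}.
\end{IEEEproof}

\begin{remarks}
The bound does not involve $|\mc S|$. For a fixed number $KT$ of slots, the frame size appears only in the additive term. Tracing the curves and fitting the surrogates take polynomial time. Solving \eqref{eqn:obj}--\eqref{eqn:con}, like the MaxWeight step of \cite{wu2026} on a general feasible set, may require a search over $\mc S$. This difficulty is present even when all statistics are known.
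\end{remarks}

\section{Lower Bounds}
\label{sec:lb}
The PBO algorithm has a larger regret exponent than OUTTA has in its own model, and it uses a control that OUTTA does not need. In this section, we show that both differences are unavoidable.

Both results use $N=2L-1$ users, threshold decoding, and $\lambda_n=\delta=1/4$. The set $\mc S$ consists of all matchings between users and APs. An \emph{instance} is a choice of gain laws satisfying (A1) and (A3). The bounds apply to randomized algorithms that know the horizon and the thresholds, ignore fairness, and change the schedule in every slot.

\begin{proposition}[Optimal Exponent]
\label{prop:lb}
There are absolute constants $c>0$ and $L_0$ with the following property. Let $M=1$, $r_1=\gamma_1=1$, $L\geq L_0$, and $L^8\leq KT\leq4^{L-1}$. For every algorithm, with arbitrary control of the individual powers, there is an instance with $\Lambda=4$ on which
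\begin{align*}
\Reg(KT)\geq c\,(KT)^{3/4}/L^4.
\end{align*}
\end{proposition}
\begin{IEEEproof}
We add a narrow bump to the solo curve of one link. Among exponentially many nearly optimal schedules, only one has an interference law sharp enough to profit from the bump. The bump can be located by suppressing interferers, but this costs a constant per slot. The details are in Appendices~\ref{app:net} and~\ref{app:lb}.
\end{IEEEproof}

\begin{remarks}
Taking $L$ of order $\log(KT)$ gives regret $\Omega((KT)^{3/4}/\log^4(KT))$. Hence no bound polynomial in $L$, $N$, $M$, $T$, $\Lambda$, and $1/\delta$ can have an exponent of $K$ below $3/4$. Some upper limit on the horizon is necessary in the proposition, since treating schedules as separate arms gives square-root regret once the horizon is exponentially long.
\end{remarks}

A fine rate table sweeps the decoding threshold, so it reveals the law of the SINR under any schedule that is tried. One might expect this to do the work of the power sweep. It does not.

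\begin{proposition}[Rate Adaptation at Full Power]
\label{prop:fixed}
There are absolute constants $c,C>0$ with the following property. Take any table $(r_m,\gamma_m)_{m=1}^M$, and put $\kappa\triangleq r_M/r_1$. Let $L\geq C\log(2\kappa)$, $\gamma_1\geq1/L$, and $KT\leq2^{L-4}$. For every algorithm whose active users always transmit at full power, there is an instance with $\Lambda=O(L^3+\gamma_M/\gamma_1)$ on which
\begin{align*}
\Reg(KT)\geq\frac{c\,r_1KT}{\kappa L^4}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
The density of one direct gain carries a fast oscillation, and the gains of a hidden set of interferers lie on a lattice. The oscillation and the lattice resonate at one threshold. With fewer interferers, the SINR lies near a different threshold, where there is no resonance. Any interferer outside the hidden set smooths the lattice away. The details are in Appendices~\ref{app:net} and~\ref{app:fixed}.
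\end{IEEEproof}

\begin{remarks}
Neither the bound nor $\Lambda$ depends on $M$, so the separation is not caused by rates being discrete while powers are continuous. Raising the threshold scales the noise and the interference together. A common power back-off scales the noise alone, and this is what \eqref{eqn:semigroup} exploits. The condition on $\gamma_1$ ensures that the interferers are too weak to be decoded by the AP that they disturb.
\end{remarks}

\begin{discussion}
The authors of \cite{wu2026} also express regret through the approximation ratio $\rho(K)=1-\Reg(KT)/(KTR^*)$. Under (A1)--(A4), Proposition~\ref{prop:regret} gives $\rho(K)\geq1-\epsilon$ after a number of slots polynomial in $L$, $N$, $M$, $T$, $1/\delta$, $\log\Lambda$, $r_M/R^*$, and $1/\epsilon$. In Proposition~\ref{prop:fixed} we have $R^*\leq Lr_M$. Thus, in the worst case, a full-power algorithm has $\rho(K)\leq1-c/(\kappa^2L^5)$ for horizons up to $2^{L-4}$ slots. For a fixed rate table and inverse-polynomial accuracy, power back-off therefore reduces the worst-case learning time from exponential to polynomial.
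\end{discussion}

\section{Conclusion}
We studied fair user association and rate adaptation when the success of a link depends on the whole schedule through its SINR. Under independent nonparametric fading and assumptions (A2)--(A4), two-link experiments at reduced power predict every schedule. They give regret $\wt O((KT)^{3/4}+T)$ against the best fair full-power policy, with polynomial dependence on the network size. The exponent is optimal among polynomial bounds, and at full power no polynomial bound has an exponent below one. Our upper and lower bounds do not match in their polynomial factors. We also leave open correlated fading, benchmarks that optimize the powers, and an experimental evaluation.

\appendices

\section{Proof of Proposition~\ref{prop:est}}
\label{app:est}
For a random variable $Y\geq0$ and a bounded measurable function $g$ on $[0,1]$, define
\begin{align*}
(P_Yg)(p)\triangleq\bE[g(p\oplus Y)].
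\end{align*}
Then $\|P_Yg\|_\infty\leq\|g\|_\infty$. The map $p\mapsto p\oplus y$ is nondecreasing and $1$-Lipschitz. Hence, if $g$ is nondecreasing and $\Lambda$-Lipschitz, so is $P_Yg$. In particular, all solo and pair curves have these two properties.

\begin{lemma}
\label{lemma:hybrid}
Let $Y_1,\dots,Y_s$ be independent and nonnegative, with sum $Y$. Let $\wh Y_1,\dots,\wh Y_s$ be independent and nonnegative, with sum $\wh Y$. Then, for every bounded measurable $f$,
\begin{align*}
\|P_Yf-P_{\wh Y}f\|_\infty\leq\sum_{j=1}^s\|P_{Y_j}f-P_{\wh Y_j}f\|_\infty.
\end{align*}
\end{lemma}
\begin{IEEEproof}
By \eqref{eqn:semigroup} and Fubini's theorem, all these operators commute, $P_Y=\prod_jP_{Y_j}$, and $P_{\wh Y}=\prod_jP_{\wh Y_j}$. Therefore
\begin{align*}
P_Yf-P_{\wh Y}f=\sum_{j=1}^s\Big(\prod_{i<j}P_{\wh Y_i}\prod_{i>j}P_{Y_i}\Big)(P_{Y_j}f-P_{\wh Y_j}f).
\end{align*}
Each product in parentheses is a contraction.
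\end{IEEEproof}

The algorithm makes at most $LN^2MJ$ measurements. Given the past, each is an average of $B$ i.i.d.\ Bernoulli variables. By Hoeffding's inequality and the union bound, all are accurate to within $\eta$ with probability at least $1-\alpha$. We work on this event.

An interval that qualifies for splitting has a true increment larger than $\eta$. The dyadic intervals of a given length have disjoint interiors, so fewer than $1/\eta$ of them can qualify. Only $H$ lengths are eligible. Hence the limit of $J$ points never stops the tracing. When the tracing ends, adjacent measured points satisfy either $p'-p\leq2^{-H}\leq\eta/\Lambda$ or $\wh g(p')-\wh g(p)\leq3\eta$. In both cases,
\begin{align}
\label{eqn:incr}
g(p')-g(p)\leq5\eta.
\end{align}
For a solo curve, this gives $\|\wt f-f\|_\infty\leq6\eta$. Consequently, the true law of $G_{l,j}$ satisfies \eqref{eqn:fit}, and the fitting problem is feasible.

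Let $\wh Y_j$ be any solution. At each measured point $p$ of $f^j$,
\begin{align*}
|(P_{\wh Y_j}f)(p)-f^j(p)|\leq6\eta+7\eta+\eta=14\eta.
\end{align*}
Both functions are nondecreasing. Applying \eqref{eqn:incr} to $f^j$, we obtain $\|P_{\wh Y_j}f-f^j\|_\infty\leq19\eta$.

Now fix a schedule $\mb S$ in which $(l,n)$ is active. Let $Y$ and $\wh Y$ be the sums of the $G_{l,j}$ and of the $\wh Y_j$ over $j\in\mc I_l(\mb S)$. Since $G_{l,n}$ is independent of $Y$, we have $\mu_{l,n,m}(\mb S)=(P_Yf)(1)$. Also, $\wh\mu_{l,n,m}(\mb S)=(P_{\wh Y}\wt f)(1)$. By Lemma~\ref{lemma:hybrid}, these differ by at most $6\eta+19(S_{\max}-1)\eta\leq19S_{\max}\eta$.

\section{Proof of Proposition~\ref{prop:regret}}
\label{app:regret}
Each slot contributes at most $r_MS_{\max}$ to the regret. If $\eta=1/2$, the first term of the claimed bound is at least $r_MS_{\max}^2KT/2$, and there is nothing to prove. So suppose that $\eta<1/2$. Then $1/\eta\leq(NKT)^{1/4}$, which gives $H=O(\ell)$, $J=O(\ell/\eta)$, and $B=O(\ell/\eta^2)$. The number of slots in the probing phase is at most
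\begin{align}
\label{eqn:probe}
\frac{2LN^2}{\delta}(MJB+T)=O\Big(S_{\max}\eta KT+\frac{LN^2T}{\delta}\Big).
\end{align}

Let $\wh R(\mb S)$ be $R(\mb S)$ computed with $\wh\mu$. Let $R^\circ(\mb S)$ be the true expected throughput per slot of $\mb S$ under the rates chosen by the algorithm. Put $e_0=19r_MS_{\max}^2\eta$. On the event of Proposition~\ref{prop:est}, we have $R^\circ\geq\wh R-e_0$ and $\wh R\geq R-e_0$. If $q^*$ solves \eqref{eqn:obj}--\eqref{eqn:con}, then
\begin{align*}
\sum_{\mb S}\wh q(\mb S)R^\circ(\mb S)&\geq\sum_{\mb S}\wh q(\mb S)\wh R(\mb S)-e_0\\
&\geq\sum_{\mb S}q^*(\mb S)\wh R(\mb S)-e_0\geq R^*-2e_0.
\end{align*}
The scheduling phase, if it is reached, therefore contributes at most $2e_0KT+\alpha r_MS_{\max}KT$. Adding $r_MS_{\max}$ times \eqref{eqn:probe} and substituting $\eta$ and $\alpha$ proves the claim.

\section{The Network Used in the Lower Bounds}
\label{app:net}
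Put $d=L-1$ and $\tau=KT$. Throughout, $d$ exceeds a sufficiently large absolute constant. The APs are $0,1,\dots,d$. There is a user $0$, and there are two users $(i,0)$ and $(i,1)$ for each $i=1,\dots,d$. The gain from $(i,0)$ or $(i,1)$ to AP $i$ is uniform on $[\gamma_M,2\gamma_M]$. All other gains to APs $1,\dots,d$ are zero. By \eqref{eqn:lip}, the solo curves at these APs are $(4\gamma_M/\gamma_1)$-Lipschitz.

Instances differ only in the gains to AP $0$. For every user other than user $0$, this gain is always below $\gamma_1$. Such a user cannot be decoded at AP $0$, and its solo curves there vanish. Thus the only observation that depends on the instance is the ACK of user $0$ at AP $0$, and it is independent of the other ACKs in its slot.

A schedule is \emph{complete} if AP $0$ serves user $0$ and each AP $i\geq1$ serves $(i,0)$ or $(i,1)$. Under any other schedule at most $d$ links can succeed, so the throughput is at most $dr_M$. The uniform distribution on complete schedules verifies (A4).

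A hidden vector $\mb h\in\{0,1\}^d$ \emph{marks} the users $(i,h_i)$. Let $\mb S^{\mb h}$ be the complete schedule that serves the marked users. The policy that plays $\mb S^{\mb h}$ with probability $3/4$ and $\mb S^{\mb 1-\mb h}$ otherwise satisfies \eqref{eqn:con}. Hence
\begin{align}
\label{eqn:optlb}
R^*\geq\tfrac34R(\mb S^{\mb h})+\tfrac14R(\mb S^{\mb 1-\mb h}).
\end{align}

An \emph{action} is the schedule, rates, and powers used in a slot. It is a \emph{hit} if AP $0$ serves user $0$ and the other active users are exactly the marked ones. A given action is a hit for at most one $\mb h$. If AP $0$ serves user $0$ and the action is not a hit, then some marked user is inactive, because at most $d$ other users are active.

The gains to AP $0$ are built from the following laws. Let $b$ be the density of the sum of $d$ independent uniform variables on $[0,1/d]$. It is supported on $[0,1]$, is symmetric about $1/2$, and satisfies $b\leq d$. Differentiating one uniform factor gives a signed measure of total variation $2d$, so $\int|b''|\leq4d^2$. Its characteristic function $\beta$ satisfies
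\begin{align}
\label{eqn:beta}
|\beta(\xi)|=\Big|\frac{\sin(\xi/(2d))}{\xi/(2d)}\Big|^d\leq\Big(\frac{2d}{|\xi|}\Big)^d.
\end{align}
Let $D$ be a positive multiple of $d$, let $\omega=2\pi D$, and let $y\in[0,1)$. Define the \emph{lattice law} $\pi_{D,y}$ by placing mass $b((i+y)/D)/D$ at $(i+y)/D$ for $i=0,\dots,D-1$. By Poisson summation, its characteristic function is
\begin{align}
\label{eqn:poisson}
\chi(\xi)=\sum_{j\in\mathbb Z}e^{-2\pi\ii jy}\beta(\xi+j\omega).
\end{align}
The series converges locally uniformly in the complex plane. Every term with $j\neq0$ has a zero of order $d$ at $\xi=0$. Hence $\pi_{D,y}$ is a probability law, and its moments of orders up to $d-1$ equal those of $b$.

\section{Proof of Proposition~\ref{prop:lb}}
\label{app:lb}
Let $\varepsilon=c_0\tau^{-1/4}d^{-2}$, where $c_0\leq1/256$ is a small absolute constant. Since $d^8\leq\tau\leq4^d$,
\begin{align}
\label{eqn:eps}
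c_02^{-d/2}d^{-2}\leq\varepsilon\leq c_0d^{-4}.
\end{align}

\emph{Step 1: The instances.}
Each user $j\neq0$ has gain $U_j/(2d)$ to AP $0$. In the \emph{reference instance}, every $U_j$ has density $b$, and $\Pr\{G_{0,0}\geq x\}=e^{-x}$.

The other instances are indexed by $\theta=(\mb h,\mb y,z)$, which we draw uniformly from $\{0,1\}^d\times[0,1)^d\times\{0,\dots,d(d-1)\}$. In instance $\theta$, the variable $U_j$ of the marked user $(i,h_i)$ has law $\pi_{d,y_i}$. Those of the unmarked users keep the density $b$. The direct gain satisfies
\begin{align*}
\Pr\{G_{0,0}\geq x\}&=e^{-x}+g(x-x_\theta),\qquad x\geq0,\\
g(x)\triangleq\Big(\varepsilon-\frac{|x|}8\Big)^+,&\qquad x_\theta\triangleq1+\frac{z+\sum_iy_i}{2d^2}\in[1,3/2].
\end{align*}
The bump is supported in $[1/2,2]$, and its slope is at most $1/8<e^{-2}$ in absolute value. So this is a valid survival function. By \eqref{eqn:lip}, all these instances satisfy (A3) with $\Lambda=4$. Note that $\int g=8\varepsilon^2$ and $\int g^2=16\varepsilon^3/3$.

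\emph{Step 2: Success probabilities.}
Consider an action in which AP $0$ serves user $0$ with power $p_0>0$. Put $a=1/p_0\geq1$ and $X=a\big(1+\sum_jp_jU_j/(2d)\big)$, where the sum is over the other active users. User $0$ succeeds when $G_{0,0}\geq X$. Let $\mu_0$ and $\mu_\theta$ be the probabilities of this event in the reference instance and in instance $\theta$. Put $\Delta_\theta=\bE[g(X-x_\theta)]\in[0,\varepsilon]$, computed in instance $\theta$. For all other actions, set $\mu_0=\mu_\theta=\Delta_\theta=0$.

For $t\geq0$, the Taylor polynomial of degree $d-1$ approximates $u\mapsto e^{-tu}$ on $[0,1]$ to within $t^d/d!$. By moment matching, the values of $\bE[e^{-tU}]$ under $\pi_{d,y}$ and under $b$ differ by at most $2t^d/d!$. Applying this to at most $d$ independent factors, each with $t\leq a/(2d)$, gives
\begin{align}
\label{eqn:sigma}
|\mu_\theta-\mu_0-\Delta_\theta|\leq\frac{2d}{(2d)^d}\cdot\frac{e^{-a}a^d}{d!}\leq(2d)^{1-d}\triangleq\sigma.
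\end{align}

Call an action \emph{regular} if its schedule is complete and all active users other than user $0$ have power at least $1/2$. Call it \emph{costly} otherwise. If a regular action is not a hit, then an unmarked user is active. Its contribution to $X$ has a density bounded by $4d^2$, so
\begin{align}
\label{eqn:regular}
\Delta_\theta\leq4d^2\textstyle\int g=32d^2\varepsilon^2.
\end{align}
Next, fix $\mb h$ and an action that serves user $0$ at AP $0$ and is not a hit. Some marked user $(i,h_i)$ is inactive, so the law of $X$ does not depend on $y_i$. As $y_i$ varies, $x_\theta$ is uniform on an interval of length $1/(2d^2)$. Jensen's inequality gives
\begin{align}
\label{eqn:costly}
\bE_{y_i}[\Delta_\theta^2]\leq2d^2\textstyle\int g^2\leq11d^2\varepsilon^3.
\end{align}

\emph{Step 3: Rewards.}
Let $v_0$ be the throughput per slot of a complete schedule at full power in the reference instance. Then $v_0\geq d+e^{-3/2}>d+1/5$. A user of AP $i\geq1$ succeeds with probability $(2-1/p)^+$ at power $p$. Hence a costly action earns at most $d$ in every instance.

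In the reference instance, a regular action earns at most $v_0$. Indeed, raising $p_0$ to $1$ only helps. After that, raising $p_j$ increases the success probability of user $j$ at rate at least $1$, and decreases that of user $0$ at rate at most $1/(2d)$. In particular, $R^*=v_0$ in this instance.

Let $A$ be the expected number of costly slots in the reference instance. If $A\geq\tau\varepsilon$, then the regret in that instance is at least $\tau\varepsilon/5$, which proves the claim. Assume from now on that $A<\tau\varepsilon$.

\emph{Step 4: Information.}
Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the history in the reference instance and in instance $\theta$. Let $\mathbb P'_\theta$ be its law when $\mu_\theta$ is replaced by $\mu_0+\Delta_\theta$. By \eqref{eqn:sigma} and a slot-by-slot coupling, $\mathbb P_\theta$ and $\mathbb P'_\theta$ are within $\tau\sigma$ in total variation.

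If $\Delta_\theta>0$, then $a\leq2$, so $\mu_0\geq e^{-3}>1/21$. Also, $\mu_0+\Delta_\theta\leq1/2$. The Bernoulli divergence satisfies $\mathrm{kl}(x,x')\leq(x-x')^2/(x'(1-x'))$, and so $\mathrm{kl}(\mu_0,\mu_0+\Delta_\theta)\leq42\Delta_\theta^2$. We apply the chain rule for relative entropy and average over $\theta$, noting that $\mathbb P_0$ does not depend on $\theta$. A fixed action is a hit with probability at most $2^{-d}$. Together with \eqref{eqn:regular} and \eqref{eqn:costly}, this yields
\begin{align*}
&\bE_\theta\big[\mathrm{KL}(\mathbb P_0\|\mathbb P'_\theta)\big]\\
&\leq42\big(11d^2\varepsilon^3A+1024d^4\varepsilon^4\tau+2^{-d}\varepsilon^2\tau\big)\\
&\leq42(1035c_0^4+c_0^2)/d^4.
\end{align*}
Let $\Phi$ be the expected fraction of slots that are hits under $\mathbb P_\theta$, averaged over $\theta$. The corresponding average under $\mathbb P_0$ is at most $2^{-d}$. By Pinsker's and Jensen's inequalities,
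\begin{align*}
\Phi\leq2^{-d}+\frac{\sqrt{21(1035c_0^4+c_0^2)}}{d^2}+\tau\sigma\leq\frac1{4d^2}
\end{align*}
for small $c_0$ and large $d$, since $\tau\sigma\leq2d(2/d)^d$.

\emph{Step 5: Regret.}
Under $\mb S^{\mb h}$ at full power, $X=1+(z'+\sum_iy_i)/(2d^2)$ for a random integer $z'\in\{0,\dots,d(d-1)\}$ whose law does not depend on $z$. Averaged over $z$, the probability that $X=x_\theta$ is at least $1/d^2$. From \eqref{eqn:optlb}, \eqref{eqn:sigma}, and $g\geq0$, we get
\begin{align*}
\bE_\theta[R^*]\geq v_0-\sigma+\frac{3\varepsilon}{4d^2}.
\end{align*}
On the other hand, Step~3, \eqref{eqn:sigma}, and \eqref{eqn:regular} give
\begin{align*}
\bE_\theta[\mathrm{ALG}(KT)]/\tau\leq v_0+\sigma+32d^2\varepsilon^2+\varepsilon\Phi.
\end{align*}
By \eqref{eqn:eps}, both $32d^2\varepsilon^2$ and $2\sigma$ are at most $\varepsilon/(8d^2)$ for large $d$. Hence
\begin{align*}
\bE_\theta[\Reg(KT)]\geq\frac{\tau\varepsilon}{4d^2}=\frac{c_0\tau^{3/4}}{4d^4},
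\end{align*}
and some instance has at least this regret.

\section{Proof of Proposition~\ref{prop:fixed}}
\label{app:fixed}
\emph{Step 1: The range of the SINR.}
Put $w=1/(20d^2)$ and $g_0=3/2+w(d-1)/2$. The gain of user $0$ to AP $0$ is $\gamma_1(g_0+wV)$, and that of each other user $j$ is $1/(2d)+wU_j$, where $V,U_j\in[0,1]$. The latter gain is below $1/L\leq\gamma_1$, as required in Appendix~\ref{app:net}.

Suppose that AP $0$ serves user $0$ while $s$ other users are active. Then
\begin{align*}
\frac{\mathrm{SINR}_{0,0}}{\gamma_1}=\frac{g_0+wV}{1+s/(2d)+w\sum_jU_j}.
\end{align*}
The numerator lies in $[3/2,3/2+1/(20d)]$, and $w\sum_jU_j\leq1/(20d)$. Hence
\begin{align}
\mathrm{SINR}_{0,0}/\gamma_1&\in[1+3/(10d),\,7/4]&&\text{if }s<d,\label{eqn:range1}\\
\mathrm{SINR}_{0,0}/\gamma_1&\leq1+1/(30d)&&\text{if }s=d.\label{eqn:range2}
\end{align}
With $u=\gamma_m/\gamma_1\geq1$, rate $r_m$ succeeds exactly when
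\begin{align*}
W\triangleq V-u\sum_jU_j\geq x_{s,u}\triangleq\frac{u(1+s/(2d))-g_0}{w}.
\end{align*}

\emph{Step 2: The smooth model.}
Let $\ol\phi_{s,u}$ be the density of $W$ when $V$ and all $U_j$ have density $b$. In this model with $s=d$, rate $r_1$ succeeds with probability $1/2$, by symmetry. Let $r_*$ be a rate with the largest expected throughput for $s=d$. Let $u_*$ be its normalized threshold, $\mu_*$ its success probability, and $x_*=x_{d,u_*}$. Then
\begin{align}
\label{eqn:star}
r_*\mu_*\geq\frac{r_1}2,\quad\frac1{2\kappa}\leq\mu_*\leq\frac12,\quad1\leq u_*\leq1+\frac1{30d},
\end{align}
where the last bound follows from \eqref{eqn:range2}.

Convolutions of log-concave densities are log-concave, and so are their survival functions \cite{prekopa}. This applies to $\ol\phi_{d,u_*}$, which is a convolution of uniform densities. Its support has length at most $2d+1$. The logarithm of its survival function is $0$ at the left end of the support and at most $-\log2$ at $x_*$. By concavity, its slope at $x_*$ is at most $-(\log2)/(2d+1)$. Therefore
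\begin{align}
\label{eqn:hazard}
\ol\phi_{d,u_*}(x_*)\geq\mu_*/(4d).
\end{align}

\emph{Step 3: The instances.}
Put $D=d\lceil21\kappa d^2\rceil$, $\omega=2\pi D$, and $\omega_*=\omega/u_*$. Then
\begin{align}
\label{eqn:omega}
64\kappa d^3\leq\omega_*\leq139\kappa d^3.
\end{align}
In every instance, $V$ has the \emph{modulated} density
\begin{align*}
b(v)\big(1+\sin(\omega_*(v-x_*))\big)/Z,
\end{align*}
where $Z$ is the normalizing constant. By \eqref{eqn:beta}, $|Z-1|\leq4^{-d}$. This density is at most $3d$, so \eqref{eqn:lip} bounds the Lipschitz constants of the solo curves of user $0$ by $12d/w=240d^3$. In instance $\mb h$, the $U_j$ of marked users have law $\pi_{D,0}$, and the others have density $b$. In the \emph{reference instance}, all $U_j$ have density $b$.

\begin{lemma}
\label{lemma:fourier}
Let $1\leq s\leq d$, $u\in[1,2]$, and $W=V-u\sum_{j=1}^sU_j$, with independent terms. Let each $U_j$ have density $b$ or law $\pi_{D,0}$, and let $V$ have density $b$ or the modulated density. Suppose that at least one of the following holds:
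\begin{itemize}
\item[(a)] $V$ has density $b$;
\item[(b)] some $U_j$ has density $b$;
\item[(c)] $u\omega_*$ is at distance at least $24d$ from $\omega\mathbb Z$.
\end{itemize}
Then the density of $W$ is uniformly within $\zeta\triangleq C_1d^34^{-d}$ of $\ol\phi_{s,u}$, and so are the corresponding survival functions. Here $C_1\geq1$ is an absolute constant.
\end{lemma}

The proof is in Appendix~\ref{app:fourier}.

\emph{Step 4: Actions other than hits reveal almost nothing.}
We claim that, for an action that is not a hit, the success probability of user $0$ at AP $0$ differs by at most $2\zeta$ between instance $\mb h$ and the reference instance. If $s=0$ or $u>7/4$, the two probabilities are equal. Otherwise, (b) applies in the reference instance. It also applies in instance $\mb h$ if an unmarked user is active.

In the remaining case only marked users interfere, so $s<d$. By \eqref{eqn:range1}, both probabilities equal $1$ unless $u\geq1+3/(10d)$. For such $u$, \eqref{eqn:star} gives
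\begin{align*}
u\omega_*/\omega=u/u_*\in[1+1/(4d),\,7/4].
\end{align*}
The distance from $u\omega_*$ to $\omega\mathbb Z$ is then at least $\omega/(4d)\geq24d$. So (c) applies, and the claim follows.

Draw $\mb h$ uniformly, and couple the runs in instance $\mb h$ and in the reference instance slot by slot. Before the first hit, they separate with probability at most $2\zeta$ per slot. The law of the reference run does not depend on $\mb h$, so this run contains a hit with probability at most $\tau2^{-d}$. Since $\tau\leq2^{d-3}$, the probability of any hit in instance $\mb h$, averaged over $\mb h$, is at most
\begin{align}
\label{eqn:hit}
\tau2^{-d}+2\tau\zeta\leq1/4.
\end{align}

\emph{Step 5: The hidden schedule is better.}
Use $\mb S^{\mb h}$ with rate $r_*$ for user $0$. Success means $V\geq z$, where $z=x_*+u_*\sum_jU_j$. Every $U_j$ is a multiple of $1/D$, so $\omega_*(z-x_*)\in2\pi\mathbb Z$. Two integrations by parts give
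\begin{align*}
&\int_z^\infty b(v)\sin(\omega_*(v-x_*))\,dv\\
&=\frac{b(z)}{\omega_*}-\frac1{\omega_*^2}\int_z^\infty b''(v)\sin(\omega_*(v-x_*))\,dv\\
&\geq\frac{b(z)}{\omega_*}-\frac{4d^2}{\omega_*^2}.
\end{align*}
Case (a) of Lemma~\ref{lemma:fourier} shows that $\bE[\int_z^\infty b]\geq\mu_*-\zeta$ and $\bE[b(z)]\geq\ol\phi_{d,u_*}(x_*)-\zeta$. By \eqref{eqn:star}--\eqref{eqn:omega}, the success probability is therefore at least
\begin{align}
&\mu_*+\frac{\mu_*}{4d\omega_*}-\frac{4d^2}{\omega_*^2}-O(\zeta)\nonumber\\
&\geq\mu_*+\frac{\mu_*}{8d\omega_*}-O(\zeta).\label{eqn:gain}
\end{align}

\emph{Step 6: Regret.}
Let $v_0=dr_M+r_*\mu_*$ and $\Delta=R(\mb S^{\mb h})-v_0$, which does not depend on $\mb h$. By \eqref{eqn:star}, \eqref{eqn:omega}, and \eqref{eqn:gain},
\begin{align*}
\Delta\geq\frac{r_1}{2224\,\kappa d^4}-O(r_M\zeta).
\end{align*}
If $L\geq C\log(2\kappa)$ with $C$ large, then $\kappa^2d^74^{-d}$ is as small as we wish. So we may assume that $\Delta\geq r_1/(3000\kappa d^4)$ and $r_M\zeta\leq\Delta/16$.

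By case (b) of Lemma~\ref{lemma:fourier} and \eqref{eqn:range2}, every other complete schedule has $|R(\mb S)-v_0|\leq r_M\zeta$. Every incomplete schedule has $R(\mb S)\leq v_0$. Thus \eqref{eqn:optlb} gives $R^*\geq v_0+3\Delta/4-r_M\zeta$, while \eqref{eqn:hit} gives
\begin{align*}
\bE_{\mb h}[\mathrm{ALG}(KT)]/\tau\leq v_0+\Delta/4+r_M\zeta.
\end{align*}
The average regret over $\mb h$ is at least $3\tau\Delta/8$, which proves the proposition.

\section{Proof of Lemma~\ref{lemma:fourier}}
\label{app:fourier}
Put $\xi_0=8d$ and $\epsilon_0=4^{-d}$. By \eqref{eqn:beta},
\begin{align}
\label{eqn:decay}
|\beta(\xi)|\leq\epsilon_0(\xi_0/\xi)^2\quad\text{for }|\xi|\geq\xi_0.
\end{align}
We have $\omega\geq\omega_*>3\xi_0$. Summing \eqref{eqn:decay} in \eqref{eqn:poisson} shows that the characteristic function $\chi$ of $\pi_{D,0}$ satisfies
\begin{align}
|\chi(\xi)-\beta(\xi)|&\leq4\epsilon_0&&\text{if }|\xi|\leq2\xi_0,\label{eqn:chi1}\\
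|\chi(\xi)|&\leq4\epsilon_0&&\text{if }\mathrm{dist}(\xi,\omega\mathbb Z)\geq\xi_0.\label{eqn:chi2}
\end{align}
The characteristic function $\nu$ of $V$ is either $\beta$ or
\begin{align*}
\big(\beta(\xi)+a_+\beta(\xi+\omega_*)+a_-\beta(\xi-\omega_*)\big)/Z,
\end{align*}
where $|a_\pm|=1/2$. Let $\chi_j\in\{\beta,\chi\}$ be the characteristic function of $U_j$. Those of $W$ and of $\ol\phi_{s,u}$ are
\begin{align*}
\varphi(\xi)=\nu(\xi)\prod_{j=1}^s\chi_j(-u\xi),\qquad\ol\varphi(\xi)=\beta(\xi)\beta(-u\xi)^s.
\end{align*}
All factors have modulus at most $1$. We bound $\int|\varphi-\ol\varphi|$ on three regions.

On $|\xi|\leq\xi_0$, corresponding factors differ by $O(\epsilon_0)$, by \eqref{eqn:decay}, \eqref{eqn:chi1}, and $|Z-1|\leq\epsilon_0$. This region contributes $O(d^2\epsilon_0)$.

Within distance $\xi_0$ of $\pm\omega_*$, we have $|\ol\varphi|\leq\epsilon_0$. We also have $|\varphi|\leq4\epsilon_0$. In cases (a) and (b), this follows by applying \eqref{eqn:decay} to one factor. In case (c), $u\xi$ is within $2\xi_0$ of $\pm u\omega_*$, so it is at distance at least $\xi_0$ from $\omega\mathbb Z$. Then \eqref{eqn:decay} or \eqref{eqn:chi2} applies to $\chi_1$. This region contributes $O(d\epsilon_0)$.

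On the rest of the line, $|\varphi-\ol\varphi|\leq|\nu|+|\beta|$, whose integral there is $O(d\epsilon_0)$ by \eqref{eqn:decay}.

By Fourier inversion, the two densities differ by $O(d^24^{-d})$ everywhere. Both are supported in $[-2d,1]$, so their survival functions differ by $O(d^34^{-d})$.

\begin{thebibliography}{99}
\bibitem{wu2026} X. Wu, H. Zeng, and B. Li, ``Efficient user association and wireless scheduling with shorter time-scale rate adaptation,'' arXiv:2609.09387, 2026.

\bibitem{kandukuri} S. Kandukuri and S. Boyd, ``Optimal power control in interference-limited fading wireless channels with outage-probability specifications,'' \emph{IEEE Trans. Wireless Commun.}, vol.~1, no.~1, 2002.

\bibitem{combes} R. Combes, J. Ok, A. Proutiere, D. Yun, and Y. Yi, ``Optimal rate sampling in 802.11 systems: Theory, design, and implementation,'' \emph{IEEE Trans. Mobile Comput.}, vol.~18, no.~5, 2019.

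\bibitem{ozyildirim} E. \"Ozy{\i}ld{\i}r{\i}m, B. Yayc{\i}, U.~E. Akturk, and C. Tekin, ``Multi-user mmWave beam and rate adaptation via combinatorial satisficing bandits,'' arXiv:2604.14908, 2026.

\bibitem{maggi} L. Maggi, B. Bonev, R. Wiesmayr, S. Cammerer, and A. Keller, ``SINR estimation under limited feedback via online convex optimization,'' arXiv:2603.02061, 2026.

\bibitem{li2019} F. Li, J. Liu, and B. Ji, ``Combinatorial sleeping bandits with fairness constraints,'' in \emph{Proc. IEEE INFOCOM}, 2019.

\bibitem{liu2021} X. Liu, B. Li, P. Shi, and L. Ying, ``An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{wu2025} X. Wu, B. Ji, and B. Li, ``On the low-complexity of fair learning for combinatorial multi-armed bandit,'' arXiv:2501.00924, 2025.

\bibitem{steiger} J. Steiger and B. Li, ``On the robustness of age for learning-based wireless scheduling in unknown environments,'' arXiv:2601.05956, 2026.

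\bibitem{agarwal} A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse, ``Multi-armed bandits with network interference,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{dinitz} M. Dinitz, ``Distributed algorithms for approximating wireless network capacity,'' in \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{asgeirsson} E.~I. \'Asgeirsson and P. Mitra, ``On a game theoretic approach to capacity maximization in wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2011.

\bibitem{dams} J. Dams, M. Hoefer, and T. Kesselheim, ``Scheduling in wireless networks with Rayleigh-fading interference,'' in \emph{Proc. ACM SPAA}, 2012.

\bibitem{padhye} J. Padhye, S. Agarwal, V.~N. Padmanabhan, L. Qiu, A. Rao, and B. Zill, ``Estimation of link interference in static multi-hop wireless networks,'' in \emph{Proc. ACM IMC}, 2005.

\bibitem{reis} C. Reis, R. Mahajan, M. Rodrig, D. Wetherall, and J. Zahorjan, ``Measurement-based models of delivery and interference in static wireless networks,'' in \emph{Proc. ACM SIGCOMM}, 2006.

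\bibitem{qiu} L. Qiu, Y. Zhang, F. Wang, M.~K. Han, and R. Mahajan, ``A general model of wireless interference,'' in \emph{Proc. ACM MobiCom}, 2007.

\bibitem{niculescu} D. Niculescu, ``Interference map for 802.11 networks,'' in \emph{Proc. ACM IMC}, 2007.

\bibitem{lindeberg} J.~W. Lindeberg, ``Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,'' \emph{Math. Z.}, vol.~15, 1922.

\bibitem{meister} M. Meister and S. Nietert, ``Learning with comparison feedback: Online estimation of sample statistics,'' in \emph{Proc. ALT}, 2021.

\bibitem{okoroafor} P. Okoroafor, V. Gupta, R. Kleinberg, and E. Goh, ``Non-stochastic CDF estimation using threshold queries,'' in \emph{Proc. ACM-SIAM SODA}, 2023.

\bibitem{kleinberg} R. Kleinberg and T. Leighton, ``The value of knowing a demand curve: Bounds on regret for online posted-price auctions,'' in \emph{Proc. IEEE FOCS}, 2003.

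\bibitem{cesa} N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi, ``Repeated bilateral trade against a smoothed adversary,'' in \emph{Proc. COLT}, 2023.

\bibitem{diakonikolas} I. Diakonikolas, D.~M. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. IEEE FOCS}, 2017.

\bibitem{schoenberg} I.~J. Schoenberg, ``Contributions to the problem of approximation of equidistant data by analytic functions,'' \emph{Quart. Appl. Math.}, vol.~4, 1946.

\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\end{thebibliography}

\end{document}
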